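# The Price of Causality in the Distributionally Robust LQR: A Phase Transition at Large Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the infinite-horizon Wasserstein distributionally robust (DR) LQR loses by being causal, that is, by how much its cost exceeds that of the clairvoyant controller on the same ball of radius $r$. We consider linear time-invariant controllers, white nominal noise, and plants whose clairvoyant cost peaks at finitely many frequencies, which includes all plants with invertible state matrix. One Hankel norm $h$ decides the answer. If $h>1$, the loss is of order $r^2$. If $h<1$, it is bounded, and a single causal controller is within an additive constant of the clairvoyant at every radius. At a nondegenerate plant with $h=1$, it grows as $r^{2/3}(\log r)^{4/3}$, with an explicit constant. We also find the order of the second term of the optimal cost for all plants in the class. For first-order plants, the three phases are the stable plant, the integrator and the unstable plant. In the stable case, the DR-LQR converges as $r\to\infty$ to a non-rational controller, and not to the central $H_\infty$ controller.

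## I. Introduction

A controller facing uncertain disturbances has two handicaps: it does not know their distribution, and it cannot see their future values. Distributionally robust control addresses the first by minimizing the worst expected cost over a ball of distributions. This paper studies how the cost of the second depends on the size of the ball.

Hajar, Kargin, Malik and Hassibi [1] characterized the infinite-horizon DR-LQR over a Wasserstein-2 ball that allows correlation in time. Unlike the regret-optimal problem of [2], [3], their problem retains the cost spectrum of the clairvoyant (non-causal) controller. They describe the solution as moving from the $H_2$ controller at $r=0$ to the traditional $H_\infty$ controller at $r=\infty$ [1, Remark 2]. A similar description is given for filtering in [4].

We show that the clairvoyant term changes the behavior at large $r$. The adversary can exploit the controller's ignorance of the future, or it can concentrate power at a frequency where even the clairvoyant performs badly. The competition between these strategies produces a phase transition.

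### A. Contributions

All results concern linear time-invariant controllers and white nominal noise, under Assumption 1 below. Dimensions are arbitrary unless we say otherwise.

*a) An exact criterion for a bounded price of causality.* The gap between the causal and clairvoyant DR costs is bounded in $r$ if and only if $h<1$. The DR-LQR then converges, and its limit is within an additive constant of the clairvoyant at all radii (Theorem 2). Finite preview makes the gap bounded whatever the value of $h$ (Corollary 3).

*b) The growth of the optimal cost.* After its $r^2$ term, the cost grows as $r$, as $r^{1-\theta}$, or as $r^{1-\theta}(\log r)^{1+\theta}$, where $\theta\in\{\frac13,\frac17,\frac1{11},\dots\}$. Theorem 4 says which law holds for a given plant. Theorem 5 gives the constant at a nondegenerate critical plant.

*c) The limiting controller.* For scalar disturbances we identify the limit of the DR-LQR in all three phases (Theorem 6). For stable first-order plants it is non-rational. The central $H_\infty$ controllers then lose an amount of order $r^{2/3}$, even if their level is tuned to $r$ (Corollary 7).

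*d) Comparison to earlier work.* We start from the cost formula and the minimax and Wiener–Hopf method of [1]–[3]. Later work treats LMI synthesis for balls on the marginal distributions [5], optimality of affine policies [6], the loss relative to knowing the true distribution [7], and expansions at small radius [8]. To our knowledge, none of it goes beyond the leading term at large radius.

That leading term is classical. The optimal $H_\infty$ level is the norm of a Toeplitz-plus-Hankel operator [9], [10]. It can equal the non-causal level [11], for instance with enough smoothing lag [12] or with a symmetric state matrix [13]. Our analysis concerns the lower-order terms, which select among the $H_\infty$-optimal controllers. The distinction between eigenvalues and resonances at a spectral edge is borrowed from the theory of Schrödinger operators [14].

## II. Preliminaries and Problem Setup

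### A. Notations

The variable $z$ is the unit delay, so causal stable transfer functions are analytic in the unit disc. The unit circle is $\mathbb T$, and $|\cdot|$ is the Euclidean norm. We write

$$\operatorname{Tr}M=\frac1{2\pi}\int_0^{2\pi}\operatorname{tr}M(e^{j\omega})\,d\omega,\qquad \|L\|_2^2=\operatorname{Tr}(LL^*),\qquad \|L\|_1=\operatorname{Tr}\sqrt{LL^*}.$$

The causal and strictly anticausal parts are $\{\cdot\}_+$ and $\{\cdot\}_-$. For rational $G$, possibly with poles on $\mathbb T$, $\{G\}_-$ is the sum of the principal parts at the poles in the open disc. Operators on $H_2$ act on matrices column by column. Constants in $\lesssim$ and $\asymp$ depend only on the plant, and $\sim$ means that the ratio tends to one.

### B. Linear-Quadratic Control

Consider

$$x_{t+1}=Ax_t+B_uu_t+B_ww_t,\qquad w_t\in\mathbb R^p, \tag{1}$$

with stage cost $|x_t|^2+|u_t|^2$, $(A,B_u)$ stabilizable and $B_w\ne0$. A causal controller is a map $u=Kw$ whose closed loop $T_K:w\mapsto(x,u)$ lies in $H_\infty$. Put $X_K=T_K^*T_K$. We may allow complex coefficients, since averaging with the conjugate controller does not increase the convex costs below.

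We recall the standard completion of squares [15], [16]. Let $P$ be the stabilizing solution of the LQR Riccati equation, $R_e=I+B_u^*PB_u$ and $A_K=A-B_uR_e^{-1}B_u^*PA$. Substitute $u=-R_e^{-1}B_u^*P(Ax+B_ww)+R_e^{-1/2}\tilde u$. At each frequency,

$$|x|^2+|u|^2=w^*\Theta w+|\tilde u+\Psi w|^2, \tag{2}$$

where

$$\Theta=B_w^*\big[(I-zA)(I-z^{-1}A^*)+B_uB_u^*\big]^{-1}B_w,\qquad \Psi=R_e^{-1/2}B_u^*(zI-A_K^*)^{-1}A_K^*PB_w.$$

The clairvoyant controller $K_\circ$ takes $\tilde u=-\Psi w$, so $X_{K_\circ}=\Theta$. Causal controllers correspond affinely and bijectively to the functions $E_K\in\Psi+H_\infty$, with

$$X_K=\Theta+E_K^*E_K,\qquad \|T_K-T_{K'}\|_2=\|E_K-E_{K'}\|_2. \tag{3}$$

Define

$$\gamma_\circ=\|\Theta\|_\infty,\qquad \gamma_\infty=\inf_{K\text{ causal}}\|X_K\|_\infty,\qquad \Omega=\gamma_\circ I-\Theta.$$

A *peak* is a point of $\mathbb T$ at which $\Omega$ is singular.

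**Assumption 1.** There are finitely many peaks.

We assume this throughout. It holds whenever $A$ is invertible, since then $\Theta(z)\to0$ as $z\to\infty$ and so $\det\Omega\not\equiv0$.

Near a peak $\zeta$, write $z=\zeta e^{js}$. By Rellich's theorem [18], $\Omega$ has eigenvalues $\lambda_i(s)$ and orthonormal eigenvectors $u_i(s)$ that are analytic in $s$. A branch vanishing at $s=0$ satisfies $\lambda_i(s)\asymp s^{2k_i}$ for an integer $k_i\ge1$. Let $k$ be the largest $k_i$ over all peaks. Let $U_\zeta$ be the span, possibly zero, of those $u_i(0)$ at $\zeta$ for which $k_i=k$.

### C. Distributionally Robust LQR Control

Let $C(K,r)$ be the worst average cost over the Wasserstein-2 ball of radius $r$ per time step around white noise with identity covariance. By [1, Thm. 1] and [3, Thms. 3.1–3.2],

$$C(K,r)=\sup\big\{\operatorname{Tr}(X_KM):\ M\succeq0,\ \|\sqrt M-I\|_2\le r\big\} \tag{4}$$

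$$\phantom{C(K,r)}=\inf_{\gamma>\|X_K\|_\infty}\ \gamma(r^2-p)+\gamma^2\operatorname{Tr}(\gamma I-X_K)^{-1}. \tag{5}$$

We take these formulas as the definition of the cost, for non-causal controllers as well. They imply

$$r^2\|X_K\|_\infty\le C(K,r)\le(r+\sqrt p)^2\|X_K\|_\infty. \tag{6}$$

Let $C(r)$ be the minimum over causal $K$. Its unique minimizer $K_r$ is the DR-LQR (see Appendix B). Since $X_K\succeq\Theta$, the minimum over all controllers is $C_\circ(r)=C(K_\circ,r)$.

**Definition 1.** The *price of causality* is $D(r)=C(r)-C_\circ(r)$.

**Problem 1.** Determine the behavior of $C(r)$, $D(r)$ and $K_r$ as $r\to\infty$.

### D. The Phase Parameter

Let $\mathcal Hf=\{\Psi f\}_-$ for $f\in H_2$. This Hankel operator has finite rank. Define the self-adjoint operator $\mathcal A$ on $H_2$ by

$$\langle f,\mathcal Af\rangle=\langle f,\Theta f\rangle+\|\mathcal Hf\|_2^2.$$

By (2), this is the least cost achievable from $x_0=0$ when the whole disturbance $f$ is known at time zero.

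For $\gamma\ge\gamma_\circ$, let $W_\gamma$ be the rational outer factor with $W_\gamma^*W_\gamma=\gamma I-\Theta$ and $W_\gamma(0)\succ0$. Let $\mathcal H_\gamma$ be the Hankel operator with symbol $\{\Psi W_\gamma^{-1}\}_-$. Then $\mathcal H_\gamma(W_\gamma f)=\mathcal Hf$, the space $W_\gamma H_2$ is dense in $H_2$, and

$$\langle f,(\gamma-\mathcal A)f\rangle=\|W_\gamma f\|_2^2-\|\mathcal H_\gamma W_\gamma f\|_2^2. \tag{7}$$

Write $W=W_{\gamma_\circ}$ and $\mathcal H_\circ=\mathcal H_{\gamma_\circ}$.

**Definition 2.** The *phase parameter* is $h=\|\mathcal H_\circ\|$. Equivalently,

$$h^2=\sup_{0\neq f\in H_2}\frac{\|\mathcal Hf\|_2^2}{\langle f,\Omega f\rangle}.$$

The space of *resonances* is $\mathcal R=W^{-1}\ker(I-\mathcal H_\circ^*\mathcal H_\circ)$. A nonzero resonance is *leading* if its poles on $\mathbb T$ are simple and its residue at each peak $\zeta$ lies in $U_\zeta$.

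The space $\mathcal R$ is finite-dimensional. Its elements are rational, and their only possible poles in the closed disc are the peaks.

Nehari's theorem [17] says that the norm of a Hankel operator is the $L_\infty$ distance from its symbol to $H_\infty$. With (7), it gives the classical identity $\gamma_\infty=\|\mathcal A\|$ [9]–[11]. Thus $\gamma_\infty=\gamma_\circ$ exactly when $h\le1$. If $h>1$, then $\gamma_\infty$ is an eigenvalue of $\mathcal A$, because $\mathcal A$ is a finite-rank perturbation of an operator of norm $\gamma_\circ$.

## III. Main Theoretical Results

For $\gamma>\gamma_\infty$, let $\phi(\gamma)$ be the infimum of $\operatorname{Tr}(\gamma I-X_K)^{-1}$ over causal $K$ with $\|X_K\|_\infty<\gamma$. By (5),

$$C(r)=\inf_{\gamma>\gamma_\infty}\ \gamma(r^2-p)+\gamma^2\phi(\gamma). \tag{8}$$

We first rewrite the saddle-point problem of [1] in terms of $\mathcal A$.

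**Theorem 1 (Dual formula).** *For $\gamma>\gamma_\infty$, with $L$ ranging over $H_2^{p\times p}$,*

$$\phi(\gamma)=\sup_L\big\{2\|L\|_1-\langle L,(\gamma-\mathcal A)L\rangle\big\}=\sup_{L\ne0}\frac{\|L\|_1^2}{\langle L,(\gamma-\mathcal A)L\rangle}. \tag{9}$$

*Proof.* See Appendix A. ∎

Next, define

$$\kappa(K)=\gamma_\circ^2\operatorname{Tr}\big[(\gamma_\circ I-X_K)^{-1}-\Omega^{-1}\big]$$

if $X_K\prec\gamma_\circ I$ almost everywhere, and $\kappa(K)=\infty$ otherwise. Neither term in the bracket is integrable, but their difference is positive semidefinite and may be.

**Theorem 2 (The price of causality).** *For $0<r<r'$,*

$$\|T_{K_{r'}}-T_{K_r}\|_2^2\le D(r')-D(r). \tag{10}$$

*In particular, $D$ is nondecreasing. Moreover:*

*(a) If $h>1$, then $D(r)\sim(\gamma_\infty-\gamma_\circ)r^2$.*

*(b) If $h=1$, then $D(r)\to\infty$ and $D(r)=O(r)$.*

*(c) If $h<1$, then $\kappa$ is finite at some rational causal controller and has a unique causal minimizer $K_\infty$. For every $r>0$,*

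$$C_\circ(r)\le C(r)\le C(K_\infty,r)\le C_\circ(r)+\kappa(K_\infty). \tag{11}$$

*As $r\to\infty$, we have $T_{K_r}\to T_{K_\infty}$ in $H_2$, $D(r)\to\kappa(K_\infty)$, and $C(K_\infty,r)-C(r)\to0$.*

*Proof.* See Appendix B. ∎

In case (c), the optimal cost grows as $r^2$, yet a controller designed without knowing $r$ has an additive error that tends to zero.

The exponential value of predictions is familiar in LQ control [20]. Here it holds uniformly in the radius.

**Corollary 3 (Preview).** *For any value of $h$, there are plant-dependent constants $c$ and $N_0$ with the following property. For each $N\ge N_0$, some rational controller $K$ that sees $N$ future disturbances satisfies*

$$\sup_{r>0}\,\big[C(K,r)-C_\circ(r)\big]\le c\,\|A_K^N\|^2.$$

*Proof.* See Appendix B. ∎

The next theorem allows repeated eigenvalues and peaks of any order.

**Theorem 4 (Growth of the optimal cost).** *Let $\theta=1/(4k-1)$ and $r\to\infty$.*

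*(a) If $\gamma_\infty$ is an eigenvalue of $\mathcal A$, then*

$$C(r)=\gamma_\infty(r^2+2\beta r)+o(r).$$

*Here $\beta>0$ is the supremum of $\|L\|_1/\|L\|_2$ over nonzero $p\times p$ functions $L$ with columns in the eigenspace.*

*(b) If $\gamma_\infty$ is not an eigenvalue and a leading resonance exists, then*

$$C(r)-\gamma_\infty r^2\asymp r^{1-\theta}(\log r)^{1+\theta}.$$

*(c) Otherwise, $C(r)-\gamma_\infty r^2\asymp r^{1-\theta}$.*

*Plants with $h>1$ fall under (a), and plants with $h<1$ fall under (c).*

*Proof.* See Appendix C. ∎

**Theorem 5 (The critical law).** *Let $h=1$. Suppose that at each peak $\zeta$ exactly one eigenvalue of $\Omega$ vanishes, and that it equals $c_\zeta s^2+O(s^3)$ with $c_\zeta>0$. Suppose that $\mathcal R$ is spanned by one function $\rho\notin H_2$. Let $\mu_\zeta$ be the norm of its residue at $\zeta$, and put*

$$\sigma=\frac{(\sum_\zeta\mu_\zeta)^2}{\sum_\zeta\mu_\zeta^2\sqrt{c_\zeta}}.$$

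*Then*

$$D(r)\sim C(r)-\gamma_\circ r^2\sim\Big(\frac{4\gamma_\circ^4\sigma^2}{3\pi^4}\Big)^{1/3}r^{2/3}(\log r)^{4/3}. \tag{12}$$

*Proof.* See Appendix D. ∎

## IV. The Limiting Controller in the Frequency Domain

By (6), $\|X_{K_r}\|_\infty\to\gamma_\infty$, so every limit of the DR-LQR is $H_\infty$-optimal. In this sense [1, Remark 2] always holds. The question is which optimal controller is reached.

**Theorem 6.** *Let $p=1$.*

*(a) If $h\ge1$, the $H_\infty$-optimal controller is unique and rational, and $K_r$ converges to it in $H_2$.*

*(b) If $h<1$, there is a rational function $S$ in the range of $\mathcal H$ such that, almost everywhere on $\mathbb T$,*

$$\gamma_\circ-X_{K_\infty}=\frac{2\Omega}{1+\sqrt{1+4\Omega|S|^2}},\qquad |E_{K_\infty}|=|S|\,(\gamma_\circ-X_{K_\infty})\le|S|\,\Omega. \tag{13}$$

*Proof.* See Appendix E. ∎

**Remark 1.** In case (b), $H_\infty$-optimality requires only $|E_K|\le\sqrt\Omega$. The limit of the DR-LQR satisfies $|E_K|\lesssim\Omega$. At each peak, it therefore matches the clairvoyant controller to at least twice the order that $H_\infty$-optimality demands.

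## V. Examples

### A. First-Order Plants

Consider $x_{t+1}=ax_t+bu_t+w_t$ with $a,b>0$. Here $\gamma_\circ^{-1}=(1-a)^2+b^2$. Let $K^\ell$ denote the law $u_t=-\ell(ax_t+w_t)$ with a stabilizing gain $\ell$. This family contains the LQR controller and the central $H_\infty$ controller at every level [15].

**Corollary 7.** *The sign of $h-1$ is the sign of $a-1$. As $r\to\infty$:*

*(a) If $a>1$, then $C(r)=b^{-2}(r^2+2\beta r)+o(r)$ with $\beta=\frac2\pi\sqrt{1-a^{-2}}\,\mathbf K(1/a)$. Here $\mathbf K$ is the complete elliptic integral of the first kind, as a function of the modulus.*

*(b) If $a=1$, then $D(r)\sim\big(\frac4{3\pi^4b^4}\big)^{1/3}r^{2/3}(\log r)^{4/3}$.*

*(c) If $a<1$, then $D$ is bounded and $K_\infty$ is non-rational. Moreover,*

$$C(r)-\gamma_\circ r^2\sim c_*r^{2/3},\qquad \inf_\ell C(K^\ell,r)-C(r)\sim(\nu^{-1/3}-1)\,c_*r^{2/3},$$

*where*

$$c_*=3\Big(\frac{\gamma_\circ^2}{16a}\Big)^{1/3},\qquad \nu=\frac{(1-a)^2+(1-a)b^2}{(1-a)^2+b^2}<1.$$

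*Proof.* See Appendix F. ∎

### B. Symmetric Plants

The bounded phase contains plants of every dimension.

**Corollary 8.** *If $A=A^*$ and $0\prec A\prec I$, then $h^2\le\|A\|<1$ for all $B_u$ and all $B_w\neq0$. Hence (11) holds.*

*Proof.* See Appendix F. ∎

## VI. Future Work

Three questions remain open. We have not proved convergence of $K_r$ when $p>1$ and $h\ge1$. We have proved non-rationality of $K_\infty$ only for first-order plants, although (13) suggests that it is typical when $h<1$. Finally, colored nominal noise is not covered, and a nominal spectrum that vanishes at a peak may change the exponents.

## Appendix A. Proof of the Dual Formula

Let $\|X_K\|_\infty<\gamma$ and $Z=\gamma I-X_K$. Since $\{E_KL\}_-=\mathcal HL$,

$$\langle L,(\gamma-\mathcal A)L\rangle=\operatorname{Tr}(L^*ZL)+\|\{E_KL\}_+\|_2^2. \tag{14}$$

Also $2\|L\|_1\le\operatorname{Tr}Z^{-1}+\operatorname{Tr}(L^*ZL)$. So $\phi$ is at least the first supremum in (9).

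For the converse, take $E\in\Psi+H_2$ and $M\succ0$ with $M^{\pm1}\in L_\infty$. Put $Z=\gamma I-\Theta-E^*E$ and

$$F(E,M)=\operatorname{Tr}(2\sqrt M-ZM).$$

This function is concave in $M$, and convex and weakly lower semicontinuous in $E$. The sublevel sets of $F(\cdot,I)$ are weakly compact. Under these hypotheses, the lopsided minimax theorem [19, Sec. 6.2] gives $\inf_E\sup_MF=\sup_M\inf_EF$.

Take $M=\max(Z,1/n)^{-2}$, defined through the eigenvalues, and let $n\to\infty$. Monotone convergence shows that $\sup_MF=\operatorname{Tr}Z^{-1}$ if $Z\succ0$ almost everywhere, and that $\sup_MF=\infty$ otherwise. In the first case $E$ is bounded. Mixing it, with weight $t$, with a strictly feasible controller gives a strictly feasible controller of value at most $(1-t)^{-1}\operatorname{Tr}Z^{-1}$. Hence $\inf_E\sup_MF=\phi$.

For fixed $M$, factor $M=LL^*$ with $L^{\pm1}\in H_\infty$. Then $EL$ ranges over $\Psi L+H_2$, so $\inf_E\|EL\|_2=\|\mathcal HL\|_2$. Thus $\inf_EF=2\|L\|_1-\langle L,(\gamma-\mathcal A)L\rangle$, which proves the first equality. The second follows by optimizing the scale of $L$. ∎

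## Appendix B. Proofs of Theorem 2 and Corollary 3

**Step 1: Strong convexity.** In (4) we may restrict to $M\succeq I$. Indeed, raising to one the eigenvalues of $M$ that are below one preserves feasibility and does not lower the objective. Therefore

$$C(K,r)-\|E_K\|_2^2=\sup_{M}\ \operatorname{Tr}(\Theta M)+\operatorname{Tr}\big(E_K(M-I)E_K^*\big)$$

is convex and $L_2$ lower semicontinuous in $E_K$. A minimizing sequence for $C(\cdot,r)$ is thus Cauchy in $L_2$, and it is bounded in $L_\infty$ by (6). So $K_r$ exists, and

$$C(K,r)-C(r)\ge\|E_K-E_{K_r}\|_2^2. \tag{15}$$

**Step 2: Monotonicity.** Put $D(K,r)=C(K,r)-C_\circ(r)$. Let $J_K(\gamma,r)$ be the objective in (5), let $J_\circ=J_{K_\circ}$, and let $e_K(\gamma)=J_K-J_\circ$. If $\xi_i\ge\tau_i$ are the ordered eigenvalues of $X_K\succeq\Theta$, then

$$e_K(\gamma)=\frac1{2\pi}\int_0^{2\pi}\sum_i\int_{\tau_i}^{\xi_i}\frac{dy}{(1-y/\gamma)^2}\,d\omega.$$

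So $e_K$ is nonincreasing. For $r<r'$, $\gamma_1>\|X_K\|_\infty$ and $\gamma_2>\gamma_\circ$,

$$J_K(\max(\gamma_1,\gamma_2),r)+J_\circ(\min(\gamma_1,\gamma_2),r')\le J_K(\gamma_1,r')+J_\circ(\gamma_2,r).$$

Indeed, the right side minus the left is $(\gamma_1-\gamma_2)(r'^2-r^2)$ if $\gamma_1\ge\gamma_2$, and $e_K(\gamma_1)-e_K(\gamma_2)$ otherwise. Taking infima gives $D(K,r)\le D(K,r')$. Applying this and (15) to $K=K_{r'}$ proves (10).

**Step 3: $D(K,r)$ increases to $\kappa(K)$.** If $\|X_K\|_\infty>\gamma_\circ$, this follows from (6). Otherwise, monotone convergence gives $e_K(\gamma)\uparrow\kappa(K)$ as $\gamma\downarrow\gamma_\circ$, so $D(K,r)\le\kappa(K)$. Choose $\gamma_r$ with $J_K(\gamma_r,r)\le C(K,r)+1/r$. Since $J_K(\gamma,r)\ge\gamma r^2$, (6) gives $\gamma_r\to\gamma_\circ$. Hence $D(K,r)\ge e_K(\gamma_r)-1/r\to\kappa(K)$.

**Step 4: Consequences of bounded $D$.** Suppose $D(r)\uparrow\kappa_*<\infty$. By (10) and (6), $E_{K_r}$ converges in $L_2$ and stays bounded in $L_\infty$. The limit defines a causal controller $K_\infty$. Lower semicontinuity and Step 2 give

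$$D(K_\infty,r)\le\liminf_{r'\to\infty}D(K_{r'},r)\le\kappa_*.$$

By Step 3, $\kappa(K_\infty)\le\kappa_*\le\kappa(K)$ for every causal $K$. If $\kappa(K)=\kappa_*$, then (15) gives $\|E_K-E_{K_r}\|_2^2\le\kappa_*-D(r)\to0$, so $K=K_\infty$. This proves all the assertions about $K_\infty$ in (c), provided $D$ is bounded.

Bounded $D$ also forces $h<1$. Since $\kappa(K_\infty)<\infty$, the function $Y=E_{K_\infty}W^{-1}$ satisfies $Y^*Y\prec I$ almost everywhere. The identity $\mathcal H_\circ v=\{Yv\}_-$ holds on $WH_2$, and hence on $H_2$. The finite-rank operator $\mathcal H_\circ$ attains its norm at a unit vector $v$, so $h\le\|Yv\|_2<1$. Together with (6), this proves (a) and (b).

**Step 5: If $h<1$, then $D$ is bounded.** For $\epsilon>0$ and each peak $\zeta$, put

$$b_\zeta(z)=\frac{\epsilon}{1+\epsilon-\bar\zeta z},\qquad \chi=\prod_\zeta(1-b_\zeta)^k. \tag{16}$$

Then $|\chi|\le1$ on $\mathbb T$, and $|\chi|^2\Omega^{-1}$ is bounded there. The function $\chi$ has no zeros in the open disc, where it tends to one locally uniformly as $\epsilon\to0$.

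For small $\epsilon$, the symbol $G=\{\Psi W^{-1}/\chi\}_-$ therefore has Hankel norm below one. Nehari's theorem for rational symbols gives a rational $Y\in G+H_\infty$ with $y=\|Y\|_\infty<1$.

Set $E=\chi YW$. The rational function $E-\Psi=\chi(Y-\Psi W^{-1}/\chi)W$ has no poles in the open disc, and $E$ and $\Psi$ are bounded on $\mathbb T$. So $E=E_K$ for a rational causal $K$. From $E^*E\preceq y^2|\chi|^2\Omega$ we obtain

$$\kappa(K)\le\frac{\gamma_\circ^2y^2}{1-y^2}\operatorname{Tr}\big(|\chi|^2\Omega^{-1}\big)<\infty. \tag{17}$$

Step 3 now bounds $D$, which completes the proof of Theorem 2.

**Preview.** With $N$ steps of preview, $E$ ranges over $\Psi+z^{-N}H_\infty$. Take $\epsilon=1$ and $E=z^{-N}\chi YW$, where

$$Y=\{z^N\Psi W^{-1}/\chi\}_-=R_e^{-1/2}B_u^*(A_K^*)^N\big\{(zI-A_K^*)^{-1}A_K^*PB_wW^{-1}/\chi\big\}_-.$$

This $E$ is admissible as in Step 5, and $\|Y\|_\infty\lesssim\|A_K^N\|\to0$. Step 3 did not use causality, so (17) proves Corollary 3. ∎

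## Appendix C. Proof of the Growth Laws

Write $\gamma=\gamma_\infty+\delta$ and $\mathcal B=\gamma_\infty-\mathcal A\succeq0$. Suppose that $\phi\sim c\,\delta^{-\alpha}\log^m(1/\delta)$ as $\delta\downarrow0$, with $0<\alpha\le1$. Then (8) gives

$$C(r)-\gamma_\infty r^2\sim(1+\alpha)\,\alpha^{-\frac\alpha{1+\alpha}}\Big[\gamma_\infty^2c\Big(\frac{2\log r}{1+\alpha}\Big)^m\Big]^{\frac1{1+\alpha}}r^{\frac{2\alpha}{1+\alpha}}. \tag{18}$$

To see this, compare with the choice $\delta=r^{-2/(1+\alpha)}$. The comparison shows that near-minimizers satisfy $\log(1/\delta)\sim\frac2{1+\alpha}\log r$. It then remains to minimize $\delta r^2$ plus a multiple of $\delta^{-\alpha}$. The same implication holds with $\asymp$ in place of $\sim$.

### Case (a)

By (18), it suffices to prove $\delta\phi\to\beta^2$. Split the columns of $L$ along $\ker\mathcal B$ and its orthogonal complement. Theorem 1 and Cauchy–Schwarz give

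$$\beta^2/\delta\le\phi\le\beta^2/\delta+\phi_1,$$

where $\phi_1$ is the last supremum in (9) restricted to the complement.

Suppose that $\delta\phi_1\not\to0$. Then there are $L_n$ with columns in the complement such that $\|L_n\|_2=1$, $\|L_n\|_1\ge c>0$ and $\langle L_n,\mathcal BL_n\rangle\to0$. Every weak limit has columns in both $\ker\mathcal B$ and its complement, so $L_n\to0$ weakly. Since $\mathcal H$ has finite rank, $\mathcal HL_n\to0$, and hence $\langle L_n,(\gamma_\infty I-\Theta)L_n\rangle\to0$.

By Assumption 1, $L_n\to0$ in measure. As the sequence is bounded in $L_2$, this gives $\|L_n\|_1\to0$, a contradiction.

### Cases (b) and (c)

Now $\ker\mathcal B=\{0\}$, so $h\le1$ and $\gamma_\infty=\gamma_\circ$. Because $\mathcal H_\circ$ has finite rank, (7) gives

$$\langle f,\mathcal Bf\rangle\asymp\min_{\rho\in\mathcal R}\|W(f-\rho)\|_2^2.$$

In particular, $\mathcal R\cap H_2=\{0\}$. The nuclear norm of a matrix is comparable to the sum of its column norms, so Theorem 1 yields

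$$\phi\asymp\sup_{0\ne f\in H_2}\frac{\|f\|_1^2}{N(f)^2},\qquad N(f)^2=\delta\|f\|_2^2+\min_{\rho\in\mathcal R}\|W(f-\rho)\|_2^2.$$

Put $\epsilon=\delta^{1/(2k)}$ and $\Lambda=(\epsilon/\delta)^{1/2}$. We prove that $\phi\asymp\Lambda^2\log^2(1/\delta)$ if a leading resonance exists, and that $\phi\asymp\Lambda^2$ otherwise. Then (18), with $\alpha=1-\frac1{2k}$, gives (b) and (c).

**Upper bounds.** Let $i$ index the vanishing eigenvalue branches at all peaks, and put $\epsilon_i=\delta^{1/(2k_i)}\le\epsilon$. Fix a norm $\|\cdot\|_{\mathcal R}$ on $\mathcal R$. For $\rho\in\mathcal R$, the function $\rho^*\Omega\rho$ is bounded. Hence, on a small arc around the relevant peak,

$$u_i^*\rho=\sum_{l=1}^{k_i}a_{il}s^{-l}+O(\|\rho\|_{\mathcal R}).$$

The other components of $\rho$, and its values off these arcs, are $O(\|\rho\|_{\mathcal R})$. If all $a_{il}$ vanish, then $\rho\in H_2$ and so $\rho=0$. Therefore $\|\rho\|_{\mathcal R}\lesssim\max|a_{il}|$.

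Let $N(f)=1$, with minimizer $\rho$. On $\epsilon_i\le s\le2\epsilon_i$ we have $\lambda_i\gtrsim\delta$. So $u_i^*f$ and $u_i^*(f-\rho)$, and hence $u_i^*\rho$, have $L_2$ norm $O(\delta^{-1/2})$ there. Rescaling, and using the linear independence of the functions $s^{-l}$ on $[1,2]$, we get

$$|a_{il}|\lesssim\epsilon_i^{l-1/2}\big(\delta^{-1/2}+\|\rho\|_{\mathcal R}\big).$$

For small $\delta$ the last term can be absorbed, which gives

$$\|\rho\|_{\mathcal R}\lesssim\Lambda,\qquad |a_{il}|\lesssim\delta^{-1/2}\epsilon_i^{l-1/2}. \tag{19}$$

Split the arc at $|s|=\epsilon_i$, and write $f=(f-\rho)+\rho$ on the outer part. By Cauchy–Schwarz,

$$\int|u_i^*f|\,ds\lesssim\Big(\frac{\epsilon_i}\delta\Big)^{1/2}+\Big(\int_{|s|>\epsilon_i}\frac{ds}{\lambda_i}\Big)^{1/2}+\sum_{l\ge2}|a_{il}|\epsilon_i^{1-l}+\|\rho\|_{\mathcal R}\log\frac1\delta.$$

The first three terms are $O(\Lambda)$. The remaining components and frequencies contribute $O(1+\|\rho\|_{\mathcal R})$. Thus

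$$\|f\|_1\lesssim\Lambda+\|\rho\|_{\mathcal R}\log(1/\delta). \tag{20}$$

With (19), this gives $\phi\lesssim\Lambda^2\log^2(1/\delta)$.

A nonzero resonance is leading exactly when $a_{il}=0$ for all pairs with $l\ge2$ or $k_i<k$. If no leading resonance exists, these coefficients alone control $\|\rho\|_{\mathcal R}$. By (19), they are $O(\Lambda\delta^\eta)$ for some $\eta>0$. Then (20) gives $\phi\lesssim\Lambda^2$.

**Lower bounds.** We always have $\phi\ge\operatorname{Tr}(\delta I+\Omega)^{-1}\asymp\Lambda^2$.

Let $\rho$ be a leading resonance. At each peak choose a vector polynomial $q_\zeta$ such that $q_\zeta(\zeta)$ is the residue of $\rho$ and $|Wq_\zeta|\lesssim|z-\zeta|^k$ on $\mathbb T$. A Taylor polynomial of a combination of the $u_i$ with $k_i=k$ has these properties. With $b_\zeta$ as in (16), set

$$f=\rho-\sum_\zeta\frac{q_\zeta(z)}{z-\zeta}\,b_\zeta(z)^k.$$

Since $b_\zeta(\zeta)=1$, the poles on $\mathbb T$ cancel and $f\in H_2$. Near $\zeta$, we have $f=(1-b_\zeta^k)q_\zeta/(z-\zeta)+O(1)$, so $|f|\lesssim1/(\epsilon+|s|)$. It follows that $\|f\|_2^2\lesssim1/\epsilon$. Also,

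$$\|W(f-\rho)\|_2^2\lesssim\int_{\mathbb R}\frac{s^{2k-2}\epsilon^{2k}}{(\epsilon+|s|)^{2k}}\,ds\lesssim\epsilon^{2k-1}.$$

Hence $N(f)\lesssim1/\Lambda$. Since $\rho\notin H_2$, it has a pole at some peak. Near that peak, $|f|\gtrsim1/|s|$ for $3\epsilon\le|s|\le s_0$, with $s_0>0$ fixed. So $\|f\|_1\gtrsim\log(1/\delta)$, and $\phi\gtrsim\Lambda^2\log^2(1/\delta)$.

Finally, $h>1$ gives case (a) by Section II-D. If $h<1$, then $\mathcal R=\{0\}$ and (7) gives $\ker\mathcal B=\{0\}$, which is case (c). ∎

## Appendix D. Proof of the Critical Law

**Continuity.** By the matrix Fejér–Riesz theorem, $W_\gamma$ is a matrix polynomial of bounded degree divided by a fixed scalar polynomial with no zeros in the closed disc. Its coefficients stay bounded as $\gamma\downarrow\gamma_\circ$. Any limit is a factor of $\Omega$, and it is outer by Hurwitz's theorem. Uniqueness of the normalized factor gives $W_\gamma\to W$, uniformly on a neighborhood of the closed disc.

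Consequently, $\mathcal H_\gamma\to\mathcal H_\circ$ in norm. For $\gamma$ near $\gamma_\circ$, the top singular value $h_\gamma$ is simple and the others are bounded away from one. Its unit singular vectors $v_\gamma$ lie in a fixed finite-dimensional space of rational functions analytic on the closed disc. With suitable phases they converge to a unit vector $v$. Since $\sigma$ does not depend on the scale of $\rho$, we take $\rho=W^{-1}v$. Put $f_\gamma=W_\gamma^{-1}v_\gamma$ and $\delta=\gamma-\gamma_\circ$.

**Reduction to $f_\gamma$.** Write $W_\gamma L=v_\gamma\xi^*+V$, with $\xi\in\mathbb C^p$ and the columns of $V$ orthogonal to $v_\gamma$. For a fixed $g>0$,

$$\|L\|_1\le|\xi|\,\|f_\gamma\|_1+\|W_\gamma^{-1}\|_2\|V\|_2,\qquad \langle L,(\gamma-\mathcal A)L\rangle\ge(1-h_\gamma^2)|\xi|^2+g\|V\|_2^2.$$

Both are equalities when $V=0$. Since $\|W_\gamma^{-1}\|_2^2\asymp\delta^{-1/2}$, Theorem 1 gives

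$$\phi(\gamma)=\frac{\|f_\gamma\|_1^2}{1-h_\gamma^2}+O(\delta^{-1/2}). \tag{21}$$

**Norms of $f_\gamma$.** At each peak, $\det W$ has a simple zero. So $\det W_\gamma$ has exactly one nearby zero $\zeta e^{js_\gamma}$. The complex number $s_\gamma\to0$ solves $\delta+c_\zeta s^2+O(s^3)=0$, whence $s_\gamma^2\sim-\delta/c_\zeta$.

Near the peak, $f_\gamma=g_\gamma(s)/(s-s_\gamma)$, where $g_\gamma$ converges uniformly to a continuous function whose value at $0$ has norm $\mu_\zeta$. Moreover, $|s-s_\gamma|^2\sim s^2+\delta/c_\zeta$ uniformly in real $s$. Away from the peaks, $f_\gamma$ stays bounded. Integration gives

$$\|f_\gamma\|_1\sim\frac{\log(1/\delta)}{2\pi}\sum_\zeta\mu_\zeta,\qquad \|f_\gamma\|_2^2\sim\frac1{2\sqrt\delta}\sum_\zeta\mu_\zeta^2\sqrt{c_\zeta}.$$

**The denominator.** We have

$$h_\gamma^{-2}=\min\{\langle f,(\gamma I-\Theta)f\rangle:\|\mathcal Hf\|_2=1\},$$

with the minimum attained at $f_\gamma/h_\gamma$. As a minimum of affine functions of $\gamma$, this is concave, with derivative $\|f_\gamma\|_2^2/h_\gamma^2$ almost everywhere. It tends to one as $\gamma\downarrow\gamma_\circ$. Integrating the derivative gives

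$$1-h_\gamma^2\sim\sqrt\delta\sum_\zeta\mu_\zeta^2\sqrt{c_\zeta}.$$

By (21), $\phi\sim\frac\sigma{4\pi^2}\delta^{-1/2}\log^2(1/\delta)$. Now (18) gives the formula for $C(r)-\gamma_\circ r^2$. The same computation applied to (5) gives $C_\circ(r)-\gamma_\circ r^2\asymp r^{2/3}$, which is of lower order. This proves (12). ∎

## Appendix E. Proof of Theorem 6

**(a)** Here $\|\mathcal H_{\gamma_\infty}\|=1$, and the norm is attained at a rational unit vector $v$. Uniqueness follows from the classical argument [17]. If $X_K\le\gamma_\infty$, then $Y=E_K/W_{\gamma_\infty}$ satisfies $|Y|\le1$ and

$$1=\|\{Yv\}_-\|_2\le\|Yv\|_2\le1.$$

So $Y=\mathcal H_{\gamma_\infty}v/v$ and $|Y|=1$. This determines a rational $E_*=E_K$.

Since $\|X_{K_r}\|_\infty\to\gamma_\infty$, every weak $L_2$ limit point of $E_{K_r}$ is $H_\infty$-optimal, and hence equals $E_*$. Also,

$$\limsup_{r\to\infty}\|E_{K_r}\|_2^2\le\operatorname{Tr}(\gamma_\infty-\Theta)=\|E_*\|_2^2.$$

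So the convergence is strong.

**(b)** Let $e(\gamma)=\inf_Ke_K(\gamma)$, taken over causal $K$ with $\|X_K\|_\infty<\gamma$. This function is nonincreasing. By (8) and Appendix B,

$$D(r)\le\sup_\gamma e(\gamma),\qquad e(\gamma)\le e_{K_\infty}(\gamma)\le\kappa(K_\infty).$$

Since $D(r)\to\kappa(K_\infty)$, we get $e_{K_\infty}(\gamma)-e(\gamma)\to0$ as $\gamma\downarrow\gamma_\circ$. With $Z_\gamma=\gamma-X_{K_\infty}$, this says that $\operatorname{Tr}Z_\gamma^{-1}-\phi(\gamma)\to0$.

Write $E=E_{K_\infty}$. By (9) and (14), we can choose $L_\gamma\in H_2$ such that

$$\operatorname{Tr}\big[Z_\gamma(|L_\gamma|-Z_\gamma^{-1})^2\big]+\|\{EL_\gamma\}_+\|_2^2\to0.$$

The function $Z=Z_{\gamma_\circ}$ is positive almost everywhere. Along a sequence, $|L_\gamma|\to1/Z$ and $\{EL_\gamma\}_+\to0$ almost everywhere. Hence $|\mathcal HL_\gamma|\to|E|/Z$ almost everywhere.

The functions $\mathcal HL_\gamma$ lie in a finite-dimensional space of rational functions. They are bounded in it, since otherwise a normalized subsequence would converge to a nonzero rational function that vanishes almost everywhere. A subsequence therefore converges to some $S$, and $|E|=|S|Z$. Solving $Z=\Omega-|S|^2Z^2$ for its positive root gives (13). ∎

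## Appendix F. Proofs for the Examples

### Proof of Corollary 7

Let $q(z)=1+a^2+b^2-a(z+z^{-1})$ and $\alpha=A_K=a/R_e$. On $\mathbb T$ we have $q=R_e|1-\alpha z|^2$, and

$$\Theta=\frac1q,\qquad W=\sqrt{\gamma_\circ\alpha}\,\frac{1-z}{1-\alpha z},\qquad \Psi=\frac{b\alpha P}{\sqrt{R_e}\,(z-\alpha)}.$$

The Hankel norm of $1/(z-\alpha)$ is $1/(1-\alpha^2)$, so $h^2=\alpha b^2P^2$. The Riccati equation turns this into

$$h^2=a+(a^2-1)(P-1)/a.$$

Since $P>1$, the first assertion follows.

**(a)** The controller $u=-w/b$ gives $\gamma_\infty\le b^{-2}$. For the disturbance $f_t=a^{-t}$, every square-summable trajectory from $x_0=0$ satisfies $\sum_ta^{-t}(bu_t+f_t)=0$. Hence $\|u\|_2\ge\|f\|_2/b$. So $\gamma_\infty=b^{-2}$, with eigenvector $f=1/(1-z/a)$. The eigenspace is one-dimensional because $\mathcal H$ has rank one. Theorem 4(a) gives the claim.

**(b)** Apply Theorem 5 with $\rho=1/(1-z)$, $\gamma_\circ=b^{-2}$, $c_1=b^{-4}$ and $\sigma=b^2$.

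**(c)** In (13), $S$ is a multiple of $1/(z-\alpha)$. It is nonzero because $\Psi\ne0$. Thus $|S|^2=\tau/q$ with $\tau>0$.

If $K_\infty$ were rational, (13) would make $q^2+4\tau(\gamma_\circ q-1)$ the square of a rational function. As a quadratic in $q$, this expression has a simple negative root $q_0$. The equation $q(z)=q_0$ has a simple solution in $(0,1)$. A square cannot have a simple zero, so $K_\infty$ is non-rational.

For a spectrum $X=(\gamma_\circ^{-1}+m|1-z|^2)^{-1}$ with $m>0$, we have $\operatorname{Tr}(\gamma_\circ+\delta-X)^{-1}\sim1/(2\gamma_\circ\sqrt{m\delta})$. As in (18), its cost is

$$\gamma_\circ r^2+(3+o(1))\Big(\frac{\gamma_\circ^2}{16m}\Big)^{1/3}r^{2/3}. \tag{22}$$

The spectrum $\Theta$ has $m=a$. Since $D$ is bounded, the formula for $C(r)$ follows.

For $K^\ell$, put $g=1-b\ell$. Stability means $|ag|<1$, and

$$\frac1{X_{K^\ell}}=\frac{((1-a)g+b\ell)^2}{g^2+\ell^2}+\frac{ag}{g^2+\ell^2}\,|1-z|^2.$$

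By Cauchy–Schwarz, the first term is at most $\gamma_\circ^{-1}$, with equality only at $\ell_c=b/(1-a+b^2)$. At $\ell_c$ the second coefficient is $a\nu$, so (22) gives the upper bound on $\inf_\ell C(K^\ell,r)$.

By (6) and compactness, near-optimal gains tend to $\ell_c$ as $r\to\infty$. For each $\eta>0$, their spectra are then eventually at least $(\gamma_\circ^{-1}+(a\nu+\eta)|1-z|^2)^{-1}$. The cost (4) is monotone in the spectrum, so (22) gives the matching lower bound. ∎

### Proof of Corollary 8

Least-squares duality for the problem started at $x_0=0$ gives

$$\langle f,\mathcal Af\rangle=\max_{\lambda\in H_2}\ 2\operatorname{Re}\langle\lambda,B_wf\rangle-J(\lambda),\qquad J(\lambda)=\sum_{t\ge0}\big(|\lambda_t-A\lambda_{t+1}|^2+|B_u^*\lambda_t|^2\big).$$

The maximum is attained because $\|A\|<1$. Let $\lambda$ be the maximizer.

The quantity $\langle f,\Theta f\rangle$ has the same representation with two-sided sequences. Extending $\lambda$ by zero adds only the term $|A\lambda_0|^2$ to $J$. Hence $\|\mathcal Hf\|_2^2\le|A\lambda_0|^2$.

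Since $A=A^*$, expanding the squares gives

$$J(\lambda)=\sum_{t\ge0}\lambda_t^*\big[(I-A)^2+B_uB_u^*\big]\lambda_t+\sum_{t\ge0}|A^{1/2}(\lambda_t-\lambda_{t+1})|^2+\lambda_0^*(A-A^2)\lambda_0.$$

The inequality $\Theta(1)\preceq\gamma_\circ I$ shows that the bracketed matrix dominates $B_wB_w^*/\gamma_\circ$. Also $A-A^2\succeq(\|A\|^{-1}-1)A^2$. Therefore

$$\langle f,\mathcal Af\rangle\le\gamma_\circ\|f\|_2^2-(\|A\|^{-1}-1)\|\mathcal Hf\|_2^2.$$

Rearranging gives $\|\mathcal Hf\|_2^2\le\|A\|\,\langle f,\Omega f\rangle$, that is, $h^2\le\|A\|$. ∎
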